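# Efficient Post-Prediction Inference Without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-prediction inference uses machine learning (ML) predictions to combine a fully measured sample with a partially measured one. Many studies instead consist of several overlapping samples, none of which records every variable. We introduce Overlap Post-prediction Adjustment (`OPA`) for estimating equations under arbitrary patterns of completely random missingness. `OPA` is asymptotically normal with no conditions on the predictions, on densities, or on regression functions. Its covariance is the exact local minimax bound over root-$n$ contaminations, under a moment condition. We also show that the classical semiparametric bound can be attained at all distributions, for all estimands, if and only if the patterns form an acyclic hypergraph. These results strengthen the main theorem of Miao et al. (2025) and remove the complete-case requirement from later efficiency results.

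## 1 Introduction

Multi-tissue studies of gene expression collect a different set of tissues from each donor. In the Genotype-Tissue Expression project, tissue-specific missingness reaches 90% (Miao et al., 2025). The tissues from which an outcome could be predicted are therefore often missing too, and insisting on complete records leaves few donors, if any. Split questionnaires and combined cohorts have the same structure.

Prediction-powered inference (`PPI`; Angelopoulos et al., 2023) treats one labeled and one unlabeled sample. The `PSPA` estimator of Miao et al. (2025) weights the imputed estimating function by a diagonal matrix. Their Theorem 1 gives its limiting normal law, and their discussion proposes more complicated missingness as future work. Later methods attain the efficiency bound for two samples (Ji et al., 2025; Xu, Witten and Shojaie, 2025). Berrett (2024) attains it for general patterns, given a complete sample and regularity of the distribution. To our knowledge, the best attainable covariance for general patterns without complete cases has not been determined.

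We determine it, and attain it with an estimator called `OPA`. The method has two main features:

- **No complete cases.** Information passes between any two samples that share a variable. A sample can help even if it shares nothing with the labeled data.
- **No nuisance assumptions.** Regularity is required only of the estimating function. The predictions and the dependence among variables are arbitrary.

We make three contributions. (i) We prove asymptotic normality and consistent variance estimation for every design (Theorem 1). (ii) We prove a matching lower bound over all estimators (Theorem 2). (iii) We characterize the designs in which the classical efficiency bound is always attainable (Theorem 3).

Section 2 sets up the problem. Section 3 presents the estimator and its guarantees, and Section 4 relates them to efficient influence functions. Section 5 allows patterns that never repeat. Section 6 compares `OPA` with `PSPA`, and Section 7 concludes.

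## 2 Problem Formulation

Let $W=(W_1,\dots,W_d)$ have law $P$ on a product $\mathcal W$ of standard Borel spaces. A *design* is a fixed family $\mathcal S$ of nonempty subsets covering $\{1,\dots,d\}$. Its members are called *patterns*. For each $S\in\mathcal S$, we observe $n_S$ i.i.d. copies of $W_S=(W_j)_{j\in S}$, whose law is $P_S$. The samples are independent. For a reference size $n\to\infty$, we assume
$$n/n_S\to\rho_S\in[0,\infty).$$

The parameter $\theta_0\in\mathbb R^q$ solves
$$\Psi(\theta):=\mathbb E\,\psi(W;\theta)=0,\qquad \psi(w;\theta)=\sum_{S\in\mathcal S}\psi_S(w_S;\theta).\tag{1}$$
Let $\Psi_n(\theta)$ be the sum over $S$ of the average of $\psi_S(\cdot;\theta)$ in sample $S$. The classical estimator $\hat\theta_{\rm C}$ minimizes $\|\Psi_n(\theta)\|$.

**Example 1 (Two samples).** Miao et al. (2025) have patterns $L=\{Y,X,Z\}$ and $U=\{X,Z\}$, with $\psi_L=\psi$, $\psi_U=0$, $\rho_L=1$ and $\rho_U=\rho$. Their extensions take $U=\{Y,Z\}$ or $U=\{Z\}$. Here all of these patterns may occur together, and the components of $Z$ may be missing separately.

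**Remark 1 (Additivity).** The additive form in (1) is necessary for the observed marginals to determine $\Psi$ under every law. See Appendix A.2.

### 2.1 Example: estimating the outcome mean

Suppose samples 0, 1 and 2 record $(Y,Z_1)$, $(Z_1,Z_2)$ and $Z_2$, where $Z_1$ and $Z_2$ are two predictions of $Y$. Let $\rho_0=1$. The estimator
$$\bar Y-\beta\big(\bar Z_1^{(0)}-\bar Z_1^{(1)}\big)-\gamma\big(\bar Z_2^{(1)}-\bar Z_2^{(2)}\big)$$
is unbiased. With unit variances and correlations $r_1,r_2$ in the two observed pairs, its smallest asymptotic variance is
$$1-\frac{r_1^2}{1+\kappa},\qquad \kappa=\rho_1\Big(1-\frac{\rho_1r_2^2}{\rho_1+\rho_2}\Big),$$
provided $\rho_1>0$. Ignoring sample 2 gives $\kappa=\rho_1$. For $r_1=r_2=0.9$, $\rho_1=1$ and $\rho_2=0$, sample 2 lowers the variance from $0.595$ to $0.319$, although $Z_2$ is never observed with $Y$.

`OPA` uses such contrasts for all functions of all overlaps. Theorem 2 shows that they exhaust the available information.

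### 2.2 Related work

For two samples, augmentation and optimal weighting go back to Robins et al. (1994) and Chen and Chen (2000). Ji et al. (2025) reach the efficiency bound when a conditional score is learned consistently. Xu, Witten and Shojaie (2025) do so under smoothness conditions.

For non-monotone patterns, Robins et al. (1994) characterize the efficient influence function when complete cases have positive probability. The closest work is Berrett (2024). He expresses the bound as a quadratic minimization over functions and attains it by iterated nonparametric regression. Chen et al. (2025), Zhao and Candès (2025), and Xu, Testa, Lei and Roeder (2025) use ML imputations with several patterns. These methods rely on complete cases, although some allow more general missingness mechanisms than ours. Graham et al. (2024) characterize influence functions in general data fusion. Cowen-Breen et al. (2026) prove minimax optimality of linear combinations of predictions over distributions with a given covariance.

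Several of our tools are borrowed. Contrasts of shared variables are standard in survey sampling (Renssen and Nieuwenbroek, 1997). Regularized weighting of infinitely many moments comes from Carrasco and Florens (2000), and shrinking contaminations come from robust statistics (Rieder, 1994). Acyclicity and signed extensions are classical in the marginal problem (Vorob'ev, 1962; see also Abramsky and Brandenburger, 2011). Our impossibility proof uses fine random signs in the manner of Ritov and Bickel (1990) and Robins and Ritov (1997). The main new step turns a signed extension into a least favorable family of probability distributions.

## 3 `OPA` for Post-Prediction Inference with Arbitrary Patterns

### 3.1 `OPA` estimator

We use the following conditions.

- **(C1)** The parameter space $\Theta$ is compact. The point $\theta_0$ is interior and is the only zero of $\Psi$. Each $\psi_S(w_S;\cdot)$ is continuous on $\Theta$ and continuously differentiable on a fixed open ball $\mathcal B$ around $\theta_0$.
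- **(C2)** The envelopes $F_S=\sup_\Theta\|\psi_S\|$ and $L_S=\sup_{\mathcal B}\|\partial_\theta\psi_S\|$ satisfy $\mathbb E(F_S^2+L_S)<\infty$. The matrix $A=\partial_\theta\Psi(\theta_0)$ is nonsingular.

An omitted parameter argument means $\theta_0$. An *augmentation* is a family
$$g_S=\sum_{T\ne S}g_{ST}(w_{S\cap T}),\qquad g_{ST}=-g_{TS}\in L^2(P_{S\cap T}).$$
Since $\sum_Sg_S=0$, replacing $\psi_S$ by $\psi_S-g_S$ preserves (1). The resulting sandwich covariance is
$$\Sigma(g)=A^{-1}V(g)A^{-\top},\qquad V(g)=\sum_S\rho_S\operatorname{Var}(\psi_S-g_S).$$

Let $\mathbb H=\bigoplus_{S:\rho_S>0}L_0^2(P_S)$, where $L_0^2$ contains the mean-zero square-integrable functions. Give it the inner product $\langle h,h'\rangle=\sum_S\rho_S\mathbb E(h_Sh_S')$. Let $\mathcal G$ be the closure in $\mathbb H$ of the centered scalar augmentations. Project each coordinate of $(\psi_S-\mathbb E\psi_S)_S$ onto $\mathcal G^\perp$ and call the result $h$. Set $h_S=0$ when $\rho_S=0$, and define
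$$V^*=\sum_S\rho_S\,\mathbb E(h_Sh_S^\top),\qquad \Sigma^*=A^{-1}V^*A^{-\top}.\tag{2}$$
In terms of $a_S=\rho_Sh_S$, orthogonality to $\mathcal G$ means
$$\mathbb E(a_S\mid W_{S\cap T})=\mathbb E(a_T\mid W_{S\cap T})\quad\text{for all }S,T\in\mathcal S.\tag{3}$$

A *dictionary* is a fixed sequence $(S_k,T_k,u_k)_{k\ge1}$, where $S_k\neq T_k$ are patterns and $u_k$ is a function of $w_{S_k\cap T_k}$ with $|u_k|\le1$. It is *complete* if the functions listed for each overlapping pair span a dense subspace of $L^2(P_{S\cap T})$. Listing the indicators of a countable generating algebra for each pair gives one dictionary that is complete for every $P$.

ML predictions enter through the dictionary. Bounded transformations of any pretrained predictor whose inputs lie in an overlap can be placed at the head of the list.

**Algorithm 1 (`OPA` estimation).** The inputs are the data, a dictionary, an integer $k_n$ and a penalty $\lambda>0$.

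1. Compute $\hat\theta_{\rm C}$ and $\hat A=\partial_\theta\Psi_n(\hat\theta_{\rm C})$. For unit $i$ in sample $S$, put $\hat\zeta_i=\{\psi_S(W_i;\hat\theta_{\rm C})-\bar\psi_S\}/n_S$, where $\bar\psi_S$ is the corresponding average in that sample.
2. For $k\le k_n$, let $I_k$ and $J_k$ be the sets of units in samples $S_k$ and $T_k$. Write $\bar u_{k,I}$ for the average of $u_k$ over $I$. Put
$$\alpha_k=k^{-1}\min(1,|I_k|/n,|J_k|/n),\qquad D_k=\alpha_k(\bar u_{k,I_k}-\bar u_{k,J_k}),$$
$$\hat\xi_{ik}=\alpha_k\Big\{1_{i\in I_k}\frac{u_k(W_i)-\bar u_{k,I_k}}{|I_k|}-1_{i\in J_k}\frac{u_k(W_i)-\bar u_{k,J_k}}{|J_k|}\Big\}.$$
3. Compute the ridge weights
$$\hat\Gamma=\Big(n\sum_i\hat\xi_i\hat\xi_i^\top+\lambda I\Big)^{-1}n\sum_i\hat\xi_i\hat\zeta_i^\top .$$
4. With $\hat e_i=\hat\zeta_i-\hat\Gamma^\top\hat\xi_i$, return
$$\hat\theta=\hat\theta_{\rm C}-\hat A^{-1}\{\Psi_n(\hat\theta_{\rm C})-\hat\Gamma^\top D\},\qquad \hat\Sigma=\hat A^{-1}\Big(n\sum_i\hat e_i\hat e_i^\top\Big)\hat A^{-\top}.$$

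The output may be defined arbitrarily when $\hat A^{-1}$ does not exist.

We also study the estimator near $P$. Let $G(w)=\sum_S(F_S+L_S)(w_S)$. Call a finite nonnegative measure $H$ on $\mathcal W$ *admissible* if $\int G\,dH<\infty$, and set
$$P_{n,H}=(1-\varepsilon_n)P+H/\sqrt n,\qquad \varepsilon_n=H(\mathcal W)/\sqrt n .$$
The measure $H$ may be singular with respect to $P$. For large $n$, equation (1) under $P_{n,H}$ has a unique solution $\theta_{n,H}$.

**Theorem 1.** *Assume (C1)–(C2). Use a complete dictionary, with $k_n\to\infty$, $\lambda\to0$ and $n\lambda^6\to\infty$. Then, for every design,*
$$\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,\Sigma^*),\qquad \hat\Sigma\xrightarrow{P}\Sigma^*.$$
*For every admissible $H$, we also have $\sqrt n(\hat\theta-\theta_{n,H})\rightsquigarrow N(0,\Sigma^*)$ under $P_{n,H}$.*

Appendix A.1 gives the proof. It also covers incomplete dictionaries, such as those built from predictions alone, with $\mathcal G$ replaced by the closed span of the listed contrasts. With a complete dictionary, the limit does not depend on the predictor, because predictions are functions of observed variables.

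### 3.2 Theoretical guarantees

Slutsky's theorem gives valid intervals.

**Corollary 1.** *Under the conditions of Theorem 1, if $\Sigma^*_{jj}>0$, the interval $\hat\theta_j\pm z_{1-\alpha/2}(\hat\Sigma_{jj}/n)^{1/2}$ has limiting coverage $1-\alpha$.*

The estimator is at least as efficient as every augmented estimator, for all linear contrasts at once.

**Proposition 1.** *For every $\mathbb R^q$-valued augmentation $g$, $\Sigma^*\preceq\Sigma(g)$. Moreover, $v^\top V^*v=\inf_gv^\top V(g)v$ for every $v\in\mathbb R^q$.*

Both statements hold because $v^\top V^*v$ is the squared distance in $\mathbb H$ from $(v^\top\psi_S-\mathbb Ev^\top\psi_S)_S$ to $\mathcal G$.

Proposition 1 leaves open whether an estimator of another form does better. In general, marginals of a single joint law satisfy constraints beyond agreement on overlaps, and `OPA` ignores those constraints. The next theorem shows that this costs nothing in local minimax risk. It uses one more moment condition, which is automatic when $G$ is bounded.

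- **(C3)** For some $w^\circ\in\mathcal W$, $\mathbb E\,G(W_C,w^\circ_{C^c})^2<\infty$ for every set $C$ contained in a pattern.

**Theorem 2.** *Assume (C1)–(C3). Let $\ell\ge0$ be bounded, Lipschitz and symmetric, with convex sublevel sets. For every design and every sequence of estimators $T_n$,*
$$\sup_{\mathcal F}\ \liminf_{n\to\infty}\ \max_{H\in\mathcal F}\ \mathbb E_{n,H}\,\ell\{\sqrt n(T_n-\theta_{n,H})\}\ \ge\ \mathbb E\,\ell\{N(0,\Sigma^*)\},$$
*where $\mathcal F$ ranges over finite sets of admissible measures. The estimator in Theorem 1 attains equality.*

The proof is in Appendix A.3. The desired scores $a_S$ need not come from any path of joint distributions through $P$. By (3), however, the measures $a_SP_S$ are the marginals of one signed measure $\nu$. Contaminating $P$ by a multiple of $|\nu|/\sqrt n$ makes room to move in direction $\nu$, and the limiting information along that direction is $V^*$.

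### 3.3 Examples: linear and logistic regression

In both examples, assume that $\mathbb E XX^\top$ is nonsingular and that (1) has a solution in the interior of a compact $\Theta$.

**Example 2 (Linear regression).** Each coordinate of $\psi=x(y-x^\top\theta)$ is a sum of terms involving at most two variables. Thus (1) holds if every pair among $Y,X_1,\dots,X_q$ is recorded together somewhere. The classical estimator is then a pairwise-deletion estimator. Finite fourth moments imply (C2)–(C3), with the regression coordinates of $w^\circ$ set to zero. So `OPA` is optimal even if no unit records all regressors.

**Example 3 (Logistic regression).** For $\psi=x\{y-(1+e^{-x^\top\theta})^{-1}\}$ with binary $y$, it suffices that one pattern records $X$ and that each pair $(X_j,Y)$ is recorded somewhere. Conditions (C2)–(C3) hold if $\mathbb E\|X\|^4<\infty$.

## 4 Relationship with the Efficient Influence Function

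In this section, all $\rho_S$ are positive. A *regular path* is a family of joint laws $P_t$, $t\downarrow0$, whose observed marginals are differentiable in quadratic mean at $P_S$, with scores $s_S$. Let $\mathcal T\subset\mathbb H$ be the closed linear span of the families $(s_S/\rho_S)_S$. The classical semiparametric bound $\Sigma_{\rm EIF}$ is defined as in (2), with projection onto $\mathcal T$ in place of $\mathcal G^\perp$.

A design is *acyclic* if its patterns can be ordered so that, for each $k>1$, the set $S_k\cap(S_1\cup\dots\cup S_{k-1})$ lies in a single earlier pattern. Designs with complete cases are acyclic, as is the chain in Section 2.1. The triangle $\{1,2\},\{2,3\},\{1,3\}$ is not.

**Theorem 3.** *Under (C1)–(C2), $\Sigma_{\rm EIF}\preceq\Sigma^*$. Furthermore:*

*(a) If the design is acyclic, then $\Sigma_{\rm EIF}=\Sigma^*$ for every $P$.*

*(b) In any design, equality holds if $P$ has a density bounded above and away from zero with respect to a product probability measure.*

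*(c) If the design is not acyclic, there is a bounded function on $[-1,1]^d$ whose mean $\theta_0$ has the following property. For every sequence of estimators $T_n$, there is a fixed $P$ under which $\sqrt n(T_n-\theta_0)$ does not converge to $N(0,v)$ for any $v\le\Sigma_{\rm EIF}(P)$.*

Thus every estimand (1) admits an estimator attaining the classical bound at every $P$ satisfying (C1)–(C2) exactly when the design is acyclic. In that case, `OPA` is such an estimator. The proof is in Appendix A.4.

For an example of the gap, take the triangle with $n$ units per pattern. Let $W_1=W_2$ and $W_3$ be independent fair signs, and let $\theta_0=\mathbb E W_1W_3$. Equation (3) gives $\Sigma^*=1$. The classical calculation treats $W_1=W_2$ as known and pools two samples, so $\Sigma_{\rm EIF}\le1/2$. A contamination of size $n^{-1/2}$ can bias the pooled estimator at first order.

## 5 Extension to Patterns That Never Repeat

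Let $W=(W_1,W_2,\dots)$. Suppose the patterns of the $n$ units are i.i.d. subsets of $\mathbb N$, drawn from an arbitrary unknown law independently of the data. Every unit may then have its own pattern.

The nonempty restrictions to $\{1,\dots,d\}$ that have positive probability form a finite design $\mathcal S_d$, in which $\rho_S$ is the reciprocal of that probability. Suppose (1) holds for $\mathcal S_{d_0}$, and use that design for $\Psi_n$ and $\hat\zeta_i$. Units with empty restriction have $\hat\zeta_i=0$. For $d\ge d_0$, divide each $\psi_S$ among the refinements of $S$ in proportion to their probabilities, and let $\Sigma_d^*$ be the resulting matrix (2).

Run Algorithm 1 with a list that merges complete dictionaries for all $\mathcal S_d$. A contrast involving an empty group is set to zero.

**Corollary 2.** *Assume (C1)–(C2) and the tuning conditions of Theorem 1. Conditionally on almost every pattern sequence, there is a bounded nonrandom sequence $\Sigma_n$ with $\hat\Sigma-\Sigma_n\to0$ in probability under $P$. Along any subsequence with $\Sigma_n\to\Sigma$, and for every admissible $H$,*
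$$\sqrt n(\hat\theta-\theta_{n,H})\rightsquigarrow N(0,\Sigma)\ \text{ under }P_{n,H},\qquad \Sigma\preceq\Sigma_d^*\ \text{ for all }d\ge d_0 .$$

The proof is in Appendix A.5. Under (C3), no estimator can guarantee a smaller local risk than that of $\Sigma_d^*$ over all laws with the same distribution of the first $d$ variables. Indeed, the remaining variables may be constant, and Theorem 2 then applies. `OPA` meets this guarantee for every $d$ at once.

## 6 Comparison with `PSPA`

In Example 1, put $m=\mathbb E(\psi\mid X,Z)$. For $g=g_{LU}$, completing the square gives
$$V^*=\operatorname{Var}(\psi)-\frac{\operatorname{Var}(m)}{1+\rho},\qquad V(g)-V^*=(1+\rho)\operatorname{Var}\Big(g-\frac m{1+\rho}\Big).$$
The covariance in Theorem 1 of Miao et al. (2025), with its cross term symmetrized, is $\Sigma(g)$ for $g=\operatorname{diag}(\omega)\psi(\hat f(Z),X;\theta_0)$. It is never smaller than $\Sigma^*$, and equals it only when $g-m/(1+\rho)$ is constant.

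`OPA` also needs no moments or derivatives of the imputed score, and no uniqueness condition on an augmented equation. The two-sample value of $V^*$ is already known, as noted in Section 2.2. Our advance over that later work is the treatment of all designs in Theorems 1–3.

## 7 Discussion

Agreement of samples on their shared variables determines the local minimax covariance, and a single ridge regression attains it. Cycles in the design can make the classical bound unattainable, but they do not affect this conclusion.

The results are asymptotic, and we have not studied finite-sample performance numerically. They assume a fixed parameter dimension, a smooth estimating function and completely random missingness. Mechanisms that depend on the data remain to be treated.

## A Proofs

Matrix norms are Frobenius norms, and $K$ denotes a constant independent of $n$.

### A.1 Proof of Theorem 1

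We work under $P_{n,H}$, which includes $H=0$.

**Step 1: the target and the classical estimator.** The map $\Psi^H_n(\theta)=\int\psi(\cdot;\theta)\,dP_{n,H}$ is within $O(n^{-1/2})$ of $\Psi$ uniformly on $\Theta$. The same holds for their derivatives on $\mathcal B$. Fix a sufficiently small closed ball around $\theta_0$. For large $n$, there is no zero outside the ball, and $\theta\mapsto\theta-A^{-1}\Psi_n^H(\theta)$ is a contraction of the ball into itself. Hence $\theta_{n,H}$ exists uniquely, and Taylor expansion gives
$$\sqrt n(\theta_{n,H}-\theta_0)\to-A^{-1}\int\psi\,dH.\tag{4}$$

Draw independent $W_i\sim P$. Independently with probability $\varepsilon_n$, replace each by a draw from $H/H(\mathcal W)$, and call the result $\tilde W_i$. The algorithm uses $\tilde W_i$. Define $\zeta_i$ and $\xi_i$ as in Algorithm 1, but with $W_i$, with $\theta_0$, and with $P$-expectations in place of averages. The pairs $(\zeta_i,\xi_i)$ are independent and centered, and $n\sum_i\mathbb E\|\zeta_i\|^2\le K$.

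Since $G$ is integrable under $P$ and $H$, the replacements change $\Psi_n$ and its derivative by $O_p(n^{-1/2})$ uniformly. The uniform law of large numbers therefore gives $\hat\theta_{\rm C}\to\theta_0$ and $\hat A\to A$ in probability. The law of large numbers for the replaced units gives
$$\sqrt n\Big\{\Psi_n(\theta_0)-\sum_i\zeta_i\Big\}\xrightarrow{P}\sum_S\Big\{\int\psi_S\,dH-H(\mathcal W)\mathbb E\psi_S\Big\}=\int\psi\,dH .$$
Thus $\|\Psi_n(\hat\theta_{\rm C})\|\le\|\Psi_n(\theta_0)\|=O_p(n^{-1/2})$. Also,
$$\Psi_n(\hat\theta_{\rm C})=\Psi_n(\theta_0)+\{A+o_p(1)\}(\hat\theta_{\rm C}-\theta_0).$$
It follows that $\hat\theta_{\rm C}-\theta_0=O_p(n^{-1/2})$ and, by (4),
$$\hat\theta_{\rm C}-\hat A^{-1}\Psi_n(\hat\theta_{\rm C})=\theta_{n,H}-A^{-1}\sum_i\zeta_i+o_p(n^{-1/2}).\tag{5}$$

In each sample, the average of $\|\psi_S(\tilde W_i;\hat\theta_{\rm C})-\psi_S(W_i;\theta_0)\|$ is $O_p(n^{-1/2})$, by the envelopes $F_S$ and $L_S$. The error in the centering has the same order. Hence
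$$\sum_i\|\hat\zeta_i-\zeta_i\|=O_p(n^{-1/2}).\tag{6}$$

**Step 2: the contrasts.** For $I\in\{I_k,J_k\}$, we have $\alpha_k/|I|\le1/(kn)$ and $n\alpha_k^2/|I|\le k^{-2}$. Summing over $k$ gives
$$\max_i(\|\xi_i\|+\|\hat\xi_i\|)\le K/n,\qquad n\sum_i(\|\xi_i\|^2+\|\hat\xi_i\|^2)\le K.\tag{7}$$

The differences $\delta_{ik}=u_k(\tilde W_i)-u_k(W_i)$ are i.i.d. over $i$, with $\mathbb E\delta_{ik}^2\le4\varepsilon_n$. The $k$th coordinate of $D-\sum_i\xi_i$ is $\alpha_k$ times the difference of their averages over $I_k$ and $J_k$, so it has mean zero. Moreover,
$$\mathbb E\sum_{i\in I}(\hat\xi_{ik}-\xi_{ik})^2\le\alpha_k^2|I|^{-2}(4\varepsilon_n|I|+1).$$
Summing again,
$$n\mathbb E\Big\|D-\sum_i\xi_i\Big\|^2+n\mathbb E\sum_i\|\hat\xi_i-\xi_i\|^2\le Kn^{-1/2}.\tag{8}$$

**Step 3: the weights.** Put
$$M=n\sum_i\mathbb E\xi_i\xi_i^\top,\qquad c=n\sum_i\mathbb E\xi_i\zeta_i^\top,\qquad \Gamma_n=(M+\lambda I)^{-1}c.$$
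Let $V_n(\Gamma)=n\sum_i\operatorname{Var}(\zeta_i-\Gamma^\top\xi_i)$. Completing the square shows that, for every $\Gamma$,
$$V_n(\Gamma_n)+\lambda\Gamma_n^\top\Gamma_n\preceq V_n(\Gamma)+\lambda\Gamma^\top\Gamma.\tag{9}$$
Taking $\Gamma=0$ shows that $V_n(\Gamma_n)$ is bounded and that $\|\Gamma_n\|\le K\lambda^{-1/2}$.

By independence and (7),
$$\mathbb E\Big\|n\sum_i\xi_i\xi_i^\top-M\Big\|^2+\mathbb E\Big\|n\sum_i\xi_i\zeta_i^\top-c\Big\|^2\le K\sum_i\mathbb E(\|\xi_i\|^2+\|\zeta_i\|^2)\le K/n .$$
Replacing $\xi_i$ by $\hat\xi_i$ changes these two sums by $O_p(n^{-1/4})$, by (8) and Cauchy–Schwarz. Then replacing $\zeta_i$ by $\hat\zeta_i$ changes the second by $O_p(n^{-1/2})$, by (6)–(7). So the empirical matrices $\hat M,\hat c$ in Algorithm 1 are within $O_p(n^{-1/4})$ of $M,c$. Therefore
$$\hat\Gamma-\Gamma_n=(\hat M+\lambda I)^{-1}\{\hat c-c-(\hat M-M)\Gamma_n\}$$
has norm $O_p(n^{-1/4}\lambda^{-3/2})=o_p(1)$.

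**Step 4: normality and variance estimation.** By (7)–(8), $\sqrt n\|D\|=O_p(1)$ and $\sqrt n\,\Gamma_n^\top(D-\sum_i\xi_i)=o_p(1)$. Write $x_i=\sqrt n\zeta_i$ and $y_i=\sqrt n\,\Gamma_n^\top\xi_i$. Both $\sum_ix_i$ and $\sum_i(x_i-y_i)$ have bounded variance, so $\sum_iy_i=O_p(1)$. Together with (5), this gives
$$\sqrt n(\hat\theta-\theta_{n,H})=-A^{-1}\sum_i(x_i-y_i)+o_p(1).$$

The $x_i$ satisfy Lindeberg's condition, because each $\psi_S$ is square-integrable and $n/n_S$ is bounded. Also, $\max_i\|y_i\|\le K(n\lambda)^{-1/2}\to0$. Hence the $x_i-y_i$ satisfy Lindeberg's condition. Put $\Sigma_n=A^{-1}V_n(\Gamma_n)A^{-\top}$. The limit law is $N(0,\Sigma)$ along every subsequence with $\Sigma_n\to\Sigma$.

When $H=0$, continuity and $\mathbb EF_S^2<\infty$ give $n\sum_i\|\hat\zeta_i-\zeta_i\|^2=o_p(1)$. Steps 2–3 give $n\sum_i\|\hat\Gamma^\top\hat\xi_i-\Gamma_n^\top\xi_i\|^2=o_p(1)$. Lindeberg's condition and bounded total variance imply
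$$\sum_i(x_i-y_i)(x_i-y_i)^\top-V_n(\Gamma_n)=o_p(1).$$
Cauchy–Schwarz now yields $\hat\Sigma-\Sigma_n=o_p(1)$.

**Step 5: the limiting covariance.** Each $\Gamma$ defines an augmentation $g$ with
$$V_n(\Gamma)=\sum_S(n/n_S)\operatorname{Var}(\psi_S-g_S).$$
Dropping the terms with $\rho_S=0$ and using Proposition 1 gives $V_n(\Gamma_n)\succeq\{1-o(1)\}V^*$.

Conversely, fix an augmentation $g$ built from finitely many dictionary entries. Each $\alpha_k$ has a positive limit, so for large $n$ this $g$ is represented by matrices $\Gamma$ of bounded norm. By (9),
$$\limsup_nv^\top V_n(\Gamma_n)v\le v^\top V(g)v.$$
By completeness, the infimum of the right side is $v^\top V^*v$. Hence $\Sigma_n\to\Sigma^*$. ∎

### A.2 A lemma on signed extensions

The following fact is classical. We prove it because we need the explicit formula. Let $\mathcal K$ be the family of all subsets of patterns.

**Lemma 1.** *Let $(m_S)_{S\in\mathcal S}$ be finite signed measures with equal total masses and equal marginals on overlaps. For $C\in\mathcal K$, let $m_C$ be their common marginal on $C$. Then, for any $w^\circ$,*
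$$\nu=\sum_{B\in\mathcal K}\sum_{C\subset B}(-1)^{|B\setminus C|}\,m_C\otimes\delta_{w^\circ_{C^c}}\tag{10}$$
*has marginal $m_S$ on every $S\in\mathcal S$.*

*Proof.* Integrate a bounded function of $w_S$. If $j\in B\setminus S$, the terms for $C$ and $C\cup\{j\}$, with $j\notin C$, cancel. Only the sets $B\subset S$ remain. The total coefficient of $C$ is then $\sum_{B:C\subset B\subset S}(-1)^{|B\setminus C|}=1_{C=S}$. ∎

To verify Remark 1, take $m_S=\delta_{w_S}$. Then $\delta_w-\nu$ is a multiple of the difference of two finitely supported laws with the same observed marginals. If these marginals always determine $\Psi$, then $\psi(w;\theta)=\int\psi(\cdot;\theta)\,d\nu$. By (10), this has the form (1).

### A.3 Proof of Theorem 2

**A least favorable family.** By (3) and Lemma 1, there is an $\mathbb R^q$-valued measure $\nu$ with marginals $a_SP_S$ and total mass zero. For $C\subset S$, condition (C3) and Cauchy–Schwarz give $\mathbb E\{\|a_S\|G(W_C,w^\circ_{C^c})\}<\infty$. By (10), $G$ is therefore integrable under each $|\nu_j|$. Since $h$ is an orthogonal projection,
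$$\int\psi\,d\nu^\top=\sum_S\mathbb E(\psi_Sa_S^\top)=V^*.$$

Fix a prior $(\pi_t)$ supported on finitely many $t\in\mathbb R^q$. Choose $b\ge\max_t\|t\|_\infty$ and define
$$H_t=b\sum_{j=1}^q|\nu_j|+t^\top\nu .$$
These measures, and $H_0$, are nonnegative and admissible, and they have the same total mass. By (4),
$$\sqrt n(\theta_{n,H_t}-\theta_{n,H_0})\to\mu_t:=-A^{-1}V^*t.\tag{11}$$

**Likelihood ratios.** Let $Q_{n,S}$ be the marginal of $P_{n,H_0}$ on $S$, and put $r_{n,S}=dP_S/dQ_{n,S}$. Under $P_S$, the variable $1/r_{n,S}$ is at least $1-\varepsilon_n$ and has mean at most 1. Hence $r_{n,S}$ is bounded and tends to 1 in $P_S$-probability.

For one observation in sample $S$, the likelihood ratio of $P_{n,H_t}$ to $P_{n,H_0}$ is
$$1+n^{-1/2}t^\top a_Sr_{n,S}.$$
It equals 1 if $\rho_S=0$. Otherwise, under $Q_{n,S}$, the vector $a_Sr_{n,S}$ has mean zero and covariance
$$\int a_Sa_S^\top r_{n,S}\,dP_S\to\mathbb E(a_Sa_S^\top).$$
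The same change of measure verifies Lindeberg's condition. The total information tends to $\sum_{\rho_S>0}\rho_S^{-1}\mathbb E(a_Sa_S^\top)=V^*$. Expanding the logarithm, the full likelihood ratios $\Lambda_{n,t}$ converge jointly in law to
$$\Lambda_t=\exp(t^\top Z-t^\top V^*t/2),\qquad Z\sim N(0,V^*).$$

**Bayes risks.** We finish with the Hájek–Le Cam argument. The function $\Upsilon(x)=\inf_z\sum_t\pi_tx_t\ell(z-\mu_t)$ is nonnegative and continuous on the nonnegative orthant. By (11) and the Lipschitz property of $\ell$, the Bayes risk of $T_n$ is at least $\mathbb E_{n,H_0}\Upsilon(\Lambda_n)-o(1)$. Its lower limit is thus at least $\mathbb E\Upsilon(\Lambda)$. This is the optimal Bayes risk for estimating $\mu_t$ from one $N(V^*t,V^*)$ observation.

In that Gaussian experiment, the prior $N(0,\tau^2I)$ gives $\mu_t$ a normal posterior with covariance
$$A^{-1}V^*(V^*+\tau^{-2}I)^{-1}V^*A^{-\top},$$
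which tends to $\Sigma^*$ as $\tau\to\infty$. By Anderson's lemma (van der Vaart, 1998, Lemma 8.5), the posterior mean is optimal. The Bayes risk therefore tends to $\mathbb E\ell\{N(0,\Sigma^*)\}$.

Finally, restrict this prior to a large ball and round it to a fine grid. This changes the Bayes risk arbitrarily little, because $\ell$ is bounded and Lipschitz and $t\mapsto N(V^*t,V^*)$ is uniformly continuous in total variation. Taking the supremum over finite priors proves the bound. Equality for `OPA` follows from Theorem 1. ∎

### A.4 Proof of Theorem 3

We use two standard facts. Every mean-zero square-integrable function is the score of a path, and the score of a marginal is the conditional expectation of the original score (van der Vaart, 1998, Example 25.16 and Lemma 25.34).

By the second fact, the scores of any regular path satisfy (3). Thus $\mathcal T\subset\mathcal G^\perp$ and $\Sigma_{\rm EIF}\preceq\Sigma^*$. For equality, take any scalar family $a_S\in L_0^2(P_S)$ satisfying (3). It suffices to find a law $\tilde P$ with marginals $P_S$, and $b\in L_0^2(\tilde P)$ with $\tilde{\mathbb E}(b\mid W_S)=a_S$ for all $S$.

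**Part (a).** Use an acyclic ordering, and let $B_k=S_k\cap\bigcup_{j<k}S_j$. Construct $\tilde P$ by drawing the new variables of $S_k$, at stage $k$, from their conditional law under $P_{S_k}$ given $W_{B_k}$. By induction, $\tilde P$ has the required marginals. Put
$$b_k=\sum_{j\le k}\{a_{S_j}-\mathbb E(a_{S_j}\mid W_{B_j})\}.$$
We claim that $\tilde{\mathbb E}(b_k\mid W_{S_j})=a_{S_j}$ for $j\le k$. This is clear for $k=1$. The $k$th increment has mean zero given the earlier variables, so it preserves the claim for $j<k$. For $j=k$, choose $p<k$ with $B_k=S_k\cap S_p$. Conditional independence, the induction hypothesis and (3) give
$$\tilde{\mathbb E}(b_{k-1}\mid W_{S_k})=\tilde{\mathbb E}(b_{k-1}\mid W_{B_k})=\mathbb E(a_{S_p}\mid W_{B_k})=\mathbb E(a_{S_k}\mid W_{B_k}).$$
Adding the increment proves the claim. Take $b=b_{|\mathcal S|}$.

**Part (b).** Let $p=dP/d\mu$, with $\mu$ the product measure. Apply (10) to $m_S=a_SP_S$ and average over $w^\circ\sim\mu$. The resulting measure has a $P$-density $b$ that is a finite linear combination of the functions $\mathbb E(a_S\mid W_C)\,p_C/p$, where $p_C$ is the marginal density. The ratios $p_C/p$ are bounded, so $b\in L_0^2(P)$. Take $\tilde P=P$.

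**Part (c), Step 1: locating a cycle.** Join two variables if some pattern contains both. By Beeri et al. (1983), a design is acyclic exactly when every clique of this graph lies in a pattern and the graph has no chordless cycle of length at least four.

If some clique lies in no pattern, take a minimal such clique. It has at least three elements. Write it as the disjoint union $C\cup\{j_0,j_1\}$ and set $r=1$. Otherwise, take a chordless cycle $c,j_0,\dots,j_r$ of length at least four, and set $C=\{c\}$. In both cases:

- Each of $R=C\cup\{j_0\}$, $R'=C\cup\{j_r\}$ and $\{j_{i-1},j_i\}$, $1\le i\le r$, lies in a pattern.
- A pattern containing $R$ contains none of $j_1,\dots,j_r$.

The estimand is the mean of $\varphi=\prod_{j\in R}w_j$. Assign $\psi=\varphi-\theta$ to one pattern containing $R$, and take $\Theta=[-2,2]$. Put $m=\sum_{S\supset R}\rho_S^{-1}$ and $m'=\sum_{S\supset R'}\rho_S^{-1}$.

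**Step 2: laws with a small classical bound.** Let $U$ be uniform on $[0,1]$, and let $\sigma,\tau$ be measurable functions with values $\pm1$. Set $W_{j_0}=\sigma(U)$ and $W_{j_1}=\dots=W_{j_r}=U$. Given $U$, let $W_C$ be uniform over the sign vectors with product $\tau(U)$. Set all other variables to zero. Then $\theta_0=\int_0^1\sigma\tau$.

Put $\varphi'=\sigma(w_{j_r})\prod_{j\in C}w_j$. We have $\varphi=\varphi'$ unless $w_{j_0}\ne\sigma(w_{j_1})$, or $w_{j_{i-1}}\ne w_{j_i}$ for some $i\ge2$. Each of these events is null under an observed marginal, so it has probability $o(t^2)$ along a regular path. Hence $\mathbb E_t\varphi$ and $\mathbb E_t\varphi'$ have the same derivative at zero.

Define $k\in\mathbb H$ by
$$k_S=\frac{(\varphi-\theta_0)1_{S\supset R}+(\varphi'-\theta_0)1_{S\supset R'}}{\rho_S(m+m')}.$$
For every regular path, $\sum_S\mathbb E(k_Ss_S)$ equals that derivative. So $k$ and $(\psi_S)_S$ have the same projection on $\mathcal T$, and
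$$\Sigma_{\rm EIF}\le\|k\|^2\le1/(m+m').\tag{12}$$

**Step 3: a prior on these laws.** Let $\Phi$ be the standard normal distribution function. Choose $\eta\in(0,1)$ with $m_\eta:=m/(1-\eta^2)<m+m'$. Then choose $\Delta$ so large that
$$\Phi(-\Delta\sqrt{m_\eta})>2\Phi(-\Delta\sqrt{m+m'}).\tag{13}$$
Take integers $N_l\to\infty$ such that $\epsilon_l=\Delta/\sqrt{N_l}$ satisfies $\sum_l\epsilon_l\le\eta$.

Choose disjoint intervals $E_l\subset[0,1]$ of length $\epsilon_l$, and divide $E_l$ into $N_l^3$ equal cells. For each cell, draw an independent fair sign. Let $\sigma$ equal that sign on the left half of the cell and its negative on the right half. Draw further independent fair signs $b_l$, and put $\tau=b_l\sigma$ on $E_l$. Outside the intervals, let $(\sigma,\tau)$ take its four values on fixed sets of equal measure.

Then $\theta_0=\sum_lb_l\epsilon_l$. The law of $(\sigma(U),\tau(U))$ is invariant under changing both signs.

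**Step 4: a testing bound.** At $n=N_l$, consider guessing $b_l$ when all other $b_j$ and all cell signs outside $E_l$ are revealed. There are $O(N_l)$ units in total. With probability $1-o(1)$, no two fall in the same cell of $E_l$. Up to $o(1)$ in total variation, we may therefore give each unit in $E_l$ a fresh cell sign. The units are then independent given $b_l$ and the revealed signs.

A pattern that does not contain $R$ omits either $j_0$ or an element of $C$. Its observation can accordingly be simulated from $(U,\tau(U))$ or from $(U,\sigma(U))$. With fresh signs, neither law depends on $b_l$.

For a pattern containing $R$, the observation can be simulated from $(\sigma(U),\tau(U))$, and hence, by symmetry, from their product. The informative data thus reduce to $\{m+o(1)\}n$ independent signs with mean
$$\vartheta_l+b_l\Delta/\sqrt n,\qquad \vartheta_l=\sum_{j\ne l}b_j\epsilon_j\in[-\eta,\eta].$$
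The best test thresholds their sum. By the Berry–Esseen theorem, its error probability is at least $\Phi(-\Delta\sqrt{m_\eta})-o(1)$, uniformly in the revealed signs.

The test that guesses the sign of $T_n-\vartheta_l$ errs only if $\sqrt n|T_n-\theta_0|\ge\Delta$. Average over the prior and apply the reverse Fatou lemma. Some fixed $P$ in the family then satisfies
$$\limsup_{l\to\infty}\ \Pr\nolimits_P\{\sqrt{N_l}\,|T_{N_l}-\theta_0|\ge\Delta\}\ge\Phi(-\Delta\sqrt{m_\eta}).$$
By (12)–(13), this rules out every limit $N(0,v)$ with $v\le\Sigma_{\rm EIF}(P)$. ∎

### A.5 Proof of Corollary 2

Almost surely, the frequencies of all finite restrictions converge to their probabilities, and restrictions of probability zero never occur. Condition on such a pattern sequence.

Steps 1–4 of Appendix A.1 require of $I_k$ and $J_k$ only that they be disjoint, nonrandom sets of units on which $u_k$ is observed. They therefore give $\Sigma_n$, the subsequential normal limits and the consistency of $\hat\Sigma$.

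Fix $d\ge d_0$ and an augmentation $g$ built from finitely many dictionary entries for $\mathcal S_d$. For large $n$, it is represented by bounded matrices $\Gamma$. Convergence of the frequencies gives $V_n(\Gamma)\to V(g)$, computed in $\mathcal S_d$. Apply (9) and take the infimum over $g$ in each direction, as in Step 5. This gives $\Sigma\preceq\Sigma_d^*$. ∎
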